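# A Short Proof of the Consistency of 'Blocks of Blocks' Resampling for Homogeneous Strong Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Romano (1992) showed that the 'blocks of blocks' jackknife, bootstrap and circular bootstrap are consistent for asymptotically normal linear statistics of a homogeneous strong mixing random field on $\mathbf Z^n$. This note derives the three results together from one covariance bound for products of two variables, which is proved by distinguishing two cases. No estimate is needed from outside except the inequalities of Davydov and Berry–Esseen.

The argument requires bounded moments of some order $\nu>4$ and $\sum_r r^{2n-1}\alpha_X(r)^{1-4/\nu}<\infty$, together with the usual conditions on the windows and blocks. These requirements follow from the original ones. The restriction $b=o(Q^{2/3})$ on the block size of the non-circular bootstrap is not needed.

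*AMS subject classifications.* Primary 62G09; secondary 62M40.

*Key words and phrases.* Block bootstrap, jackknife, quadratic forms, random fields, strong mixing.

## 1. Introduction

Let $\{X(t),\,t\in\mathbf Z^n\}$ be a homogeneous, weakly dependent random field observed on a rectangle. Many estimators of a parameter $\mu$ of its distribution are averages $\bar T_N$ of a function evaluated on windows of the data. The sample mean, the sample autocovariances and averaged periodograms are examples. To obtain a confidence interval for $\mu$, one has to estimate the variance or the distribution of $\bar T_N$.

For the mean of a sequence, Künsch (1989) and Liu and Singh (1992) did this by deleting or resampling blocks. Politis and Romano (1992), hereafter PR, treated window averages in any dimension. The windows may grow with the sample, so the summands form a triangular array. Their main result is the consistency of the bootstrap variance, in mean square, and of the bootstrap distribution (PR, Theorem 4, and Theorem 5 for the circular version). It rests on bias and variance bounds for the jackknife (PR, Theorems 1 and 2).

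The proof in PR imports a moment inequality of order $2p\ge 6$ for mixing fields. It then analyses the squared block sums as a new mixing field. Further arguments handle fully overlapping blocks, the edge effect in the bootstrap mean, and the empirical third moments of the blocks.

The shortest later route known to us is that of Radulović (1996) and Tewes, Politis and Nordman (2019). The latter authors view the bootstrap distribution as a convolution power of a subsampling distribution. For a fixed process this gives convergence in probability under much weaker conditions than those used here. It takes as input a limit law or a uniform integrability property of the block sums. In the array setting of PR a limit law is assumed only for the full sample, so this input must be proved separately. A law of large numbers over the blocks is also needed, and mean square convergence of the variance estimate needs a further fourth order bound.

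In the proof below, one inequality does all of this work. If $Z_s$ denotes the centered summands, then

$$Var\Big(\sum_{s,t}a_{st}Z_sZ_t\Big)\le K\sum_{s,t}a_{st}^2. \tag{1}$$

We take $a_{st}$ proportional to the probability that a resampled block contains both $s$ and $t$. The sum on the right is then at most the largest probability that the block contains a given site, however the blocks overlap or wrap around. The case $a_{st}=c_sc_t$ controls the centering terms and the moment in the Berry–Esseen bound. No mixing property of the block sums is used, no cumulants appear, and the three methods are handled by the same computation.

Several ingredients have precedents.

* Inequalities of the form (1) are classical when fourth cumulants are summable; see Andrews (1991, Lemma 1) for that summability under mixing. Yaskov (2015) proved variance inequalities of this kind for weakly dependent sequences and applied them to long-run variance estimation.
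* Künsch (1989) related block variance estimates to lag-window estimates. Nordman (2009) used this relation and cumulants to treat several time series bootstraps at once, obtaining exact constants that are not sought here.
* Splitting a set of indices at a gap is a standard device; see Doukhan and Louhichi (1999), and Kojevnikov, Marmer and Song (2021) for four-point sums in variance estimation.
* The final appeal to the Berry–Esseen theorem is as in PR.

Our contribution is the short direct proof of (1) for these arrays, and the reduction of the theorems of PR to it through inclusion probabilities.

## 2. Definitions and assumptions

The field $X$ takes values in $\mathbf R^d$ and is homogeneous, that is, its law is invariant under shifts. Write $|t|=\max_i|t_i|$, and let $\mathrm{dist}$ be the corresponding distance. The mixing coefficient of two $\sigma$-fields is $\sup|P(A\cap A')-P(A)P(A')|$, with $A$ in the first and $A'$ in the second.

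For real $x$, let $\alpha_X(x)$ be the supremum of this coefficient over the $\sigma$-fields generated by $X$ on two sets at distance at least $x$. For positive integers $x$, requiring distance exactly $x$, as PR do, gives the same number. Indeed, one can add to the second set a point at distance exactly $x$ from the first.

The data are observed on $\prod_i\{1,\dots,N_i\}$, and $N=\prod_iN_i$. Given window sides $M_i$, spacings $L_i$ and a real measurable function $\phi_{\mathbf M}$, put

$$T_s=\phi_{\mathbf M}\big(X(t):\ (s_i-1)L_i<t_i\le (s_i-1)L_i+M_i,\ i=1,\dots,n\big),\qquad s\in\mathbf Z^n .$$

The observed $T_s$ are those with $s\in\mathbf E_Q=\prod_i\{1,\dots,Q_i\}$, where $Q_i=[(N_i-M_i)/L_i]+1$. With $Q=\prod_iQ_i$, define

$$\bar T_N=\frac1Q\sum_{s\in\mathbf E_Q}T_s,\qquad Z_s=T_s-ET_s .$$

The $T_s$ will be grouped into blocks with sides $b_i$ and spacings $h_i$. Put $b=\prod_ib_i$, $b_*=\min_ib_i$ and $\mathbf E_b=\prod_i\{1,\dots,b_i\}$. The bootstrap draws $k$ blocks, containing $l=kb$ values in all. For a finite set $F$ let

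$$V(F)=|F|^{-1}Var\Big(\sum_{s\in F}Z_s\Big),\qquad V_{Q/N}=V(\mathbf E_Q),\qquad V_{b/N}=V(\mathbf E_b).$$

The design parameters and the field $\{T_s\}$ may depend on $N$. For each $N$ the field $\{T_s\}$ is homogeneous. Limits are taken as $N\to\infty$, and $K$ denotes a constant independent of $N$ that may change from line to line.

**Assumptions.**

$(C_1)$ For some $\nu>4$, $\ \sup_NE|T_s|^\nu<\infty$ and $\sum_{r\ge1}r^{2n-1}\alpha_X(r)^{1-4/\nu}<\infty$.

$(C_2)$ For some integer $m$ and each $i$: $\ M_i\le mL_i$, $\ b_i\to\infty$, $\ b_i=o(Q_i)$ and $h_i=O(b_i)$.

$(A_2)$ $ET_s=\mu+o(Q^{-1/2})$.

$(A_3)$ $\sqrt Q(\bar T_N-E\bar T_N)$ converges in law to $N(0,\sigma_\infty^2)$, and $V_{Q/N}\to\sigma^2_\infty>0$.

$(A_4)$ $b=o(l)$, that is, $k\to\infty$.

The last three assumptions are those of PR. Section 4.1 checks that the first two follow from their hypotheses. The basic estimate is the following.

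**Lemma 1** *Under $C_1$ and $C_2$, for all sites $s,t$,*

$$\sum_u(1+|s-u|)\,|Cov(Z_s,Z_u)|\le K,\qquad \sum_{u,v}|Cov(Z_sZ_t,Z_uZ_v)|\le K. \tag{2}$$

*Consequently, for nonrandom, finitely supported real coefficients, inequality (1) holds, and*

$$\Big\|\sum_sc_sZ_s\Big\|_4^2\le K\sum_sc_s^2. \tag{3}$$

## 3. The resampling schemes

Each method is described by a random set $B\subset\mathbf E_Q$ with exactly $b$ points, drawn independently of the data.

* In the *ordinary* scheme, $B$ is uniform among the $q=\prod_iq_i$ rectangles $\mathbf E_b+(j_1h_1,\dots,j_nh_n)$, where $0\le j_i<q_i=[(Q_i-b_i)/h_i]+1$.
* In the *circular* scheme, $B$ is uniform among the $Q$ translates of $\mathbf E_b$, with the $i$th coordinate read modulo $Q_i$.

The symbols $P^*$, $E^*$ and $Var^*$ refer to the drawing of blocks, with the data fixed. Set

$$W=\frac1{\sqrt b}\sum_{s\in B}Z_s,\qquad G=\frac{\sqrt b}{Q}\sum_{s\in\mathbf E_Q}Z_s .$$

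**3.1 The jackknife.** Let $\bar T_{N,-j}$ be the average that remains when the $j$th ordinary block is deleted. The pseudovalue $J_j=b^{-1}\{Q\bar T_N-(Q-b)\bar T_{N,-j}\}$ is the average of the deleted values. The jackknife estimate of $V_{Q/N}$ is therefore

$$\hat V_{JACK}=\frac bq\sum_j(J_j-\bar T_N)^2=E^*(W-G)^2. \tag{4}$$

**Theorem 1** *Under $C_1$ and $C_2$,*

$$E\hat V_{JACK}=V_{b/N}+O(b/Q),\qquad Var(\hat V_{JACK})=O(b/Q),\qquad V_{Q/N}-V_{b/N}=O(1/b_*).$$

*If $A_3$ also holds, then $E(\hat V_{JACK}-\sigma^2_\infty)^2\to0$.*

**3.2 The bootstrap.** Draw $k$ independent copies of $B$, and let $\bar T_l^*$ be the average of the $l$ values $T_s$ so selected, counted with multiplicity. If $W_1,\dots,W_k$ are the corresponding copies of $W$, then

$$S^*\equiv\sqrt l\,(\bar T^*_l-E^*\bar T_l^*)=\frac1{\sqrt k}\sum_{j=1}^k(W_j-E^*W),\qquad \hat\sigma^2\equiv Var^*(\sqrt l\,\bar T_l^*)=Var^*W. \tag{5}$$

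The ratio $S^*/\hat\sigma$ is taken to be zero when $\hat\sigma=0$.

**Theorem 2** *Assume $C_1$, $C_2$, $A_3$ and $A_4$. In the ordinary scheme,*

$$E(\hat\sigma^2-\sigma_\infty^2)^2\to0, \tag{6}$$

$$\sup_x\big|P^*\{S^*\le x\}-P\{\sqrt Q(\bar T_N-E\bar T_N)\le x\}\big|\xrightarrow{P}0. \tag{7}$$

*If $A_2$ also holds, then*

$$\sup_x\big|P^*\{S^*\le x\}-P\{\sqrt Q(\bar T_N-\mu)\le x\}\big|\xrightarrow{P}0, \tag{8}$$

$$\sup_x\big|P^*\{S^*/\hat\sigma\le x\}-P\{\sqrt Q(\bar T_N-\mu)/\sigma_\infty\le x\}\big|\xrightarrow{P}0. \tag{9}$$

**3.3 The circular bootstrap.** The definitions in (5) apply unchanged to the circular scheme.

**Theorem 3** *Assume $C_1$, $C_2$, $A_3$ and $A_4$. In the circular scheme, $E^*\bar T_l^*=\bar T_N$, and (6) and (7) hold. If $A_2$ also holds, then so do (8) and (9).*

**3.4 Vector-valued statistics.** Now let $\phi_{\mathbf M}$ take values in $\mathbf R^D$. Read $C_1$ and $A_2$ coordinatewise. In $A_3$, replace the variances by covariance matrices, with a positive definite limit $\Sigma_\infty$.

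**Theorem 4** *Assume $C_1$, $C_2$, $A_3$ and $A_4$ in this form. The jackknife matrix $E^*(W-G)(W-G)^{\top}$ converges to $\Sigma_\infty$ in mean square, and so does $\hat\Sigma=Cov^*W$ in either scheme. In either scheme (7) holds with $x\in\mathbf R^D$ and coordinatewise inequalities, and so does (8) under $A_2$.*

## 4. Some remarks

**4.1 The hypotheses of Politis and Romano.** PR assume bounded moments of order $2p+\delta$, with an integer $p>2$ and $\delta>0$, and that $\sum_r r^{np-1}\alpha_X(r)^{\delta/(2p+\delta)}<\infty$. Take $\nu=2p+\delta$. Since $2n-1\le np-1$ and $1-4/\nu\ge\delta/\nu$, assumption $C_1$ follows.

They also assume that $L_i/M_i$ has a positive limit, and that either $h_i/b_i$ has a finite positive limit or $h_i=1$. Hence $M_i=O(L_i)$ and $h_i=O(b_i)$.

Finally, they require $b\to\infty$ and $b=o(Q)$, with $b_i=O(b^{1/n})$ and $Q_i=O(Q^{1/n})$. Since the sides multiply to the volume, $b_i$ and $Q_i$ have exact orders $b^{1/n}$ and $Q^{1/n}$. This gives the rest of $C_2$, and $1/b_*=O(b^{-1/n})$.

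Thus Theorem 1 contains Theorems 1 and 2 and Corollary 1 of PR, and Theorems 2, 3 and 4 contain their Theorems 4, 5 and 6. Their bias condition $A_2'$, their conditions on the shapes of windows and blocks, and their condition $b=o(Q^{2/3})$ are not used.

**4.2 The rate at which the variance converges.** Theorem 3 of PR is a supplementary statement, not needed for consistency, and it has two parts. The first, $V_{Q/N}-V_{b/N}=O(b^{-1/n})$, is contained in Theorem 1 above.

The second, $V_{Q/N}-\sigma_\infty^2=O(Q^{-1/n})$, follows from (11) below if $\sigma_\infty^2$ is replaced by $\sigma_N^2=\sum_uCov(Z_0,Z_u)$. The two agree when the field $\{T_s\}$ does not depend on $N$.

For general arrays the replacement is necessary. Let $n=1$, let the $X(t)$ be independent $N(0,1)$ variables, and let $M=L=[\sqrt N]$. Take $T_s$ to be $1+1/\log(M+1)$ times the first observation in its window. Then $\sigma_\infty^2=1$, but $V_{Q/N}-1$ has exact order $1/\log N$.

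## 5. Technical proofs

Two textbook inequalities are used.

*Davydov's inequality* (Hall and Heyde (1980), Corollary A.2). Let $U$ and $U'$ be measurable with respect to $\sigma$-fields whose mixing coefficient is $\alpha$. If $p,p'>1$ and $1/p+1/p'<1$, then

$$|Cov(U,U')|\le8\,\alpha^{1-1/p-1/p'}\|U\|_p\|U'\|_{p'}.$$

*The Berry–Esseen inequality* (Feller (1971), Section XVI.5). Let $\xi_1,\dots,\xi_k$ be i.i.d. with mean zero and variance $\tau^2>0$. The distribution function of $\sum_j\xi_j/(\tau\sqrt k)$ is uniformly within $3E|\xi_1|^3/(\tau^3\sqrt k)$ of the standard normal distribution function $\Phi$.

PROOF OF LEMMA 1. Choose $C$ with $\|Z_s\|_\nu\le C$ for all $N$, and put $\beta(x)=\alpha_X(x-m)^{1-4/\nu}$. This function is nonincreasing, and $C_1$ gives

$$\sum_{r\ge0}(2r+1)^{2n-1}\beta(r/2)<\infty .$$

If two sites differ by $r>m$ in the $i$th coordinate, their windows are at distance at least $rL_i-M_i\ge r-m$. So if $U$ and $U'$ are functions of $Z$ on two sets at distance at least $x$, Davydov's inequality gives

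$$|Cov(U,U')|\le8\beta(x)\|U\|_p\|U'\|_{p'}\qquad\text{whenever }1/p+1/p'\le4/\nu. \tag{10}$$

In particular, $|Cov(Z_s,Z_u)|\le8C^2\beta(|s-u|)$. At most $2n(2r+1)^{n-1}$ sites lie at distance $r$ from a given site, and $n\le 2n-1$. The first bound in (2) follows.

For the second bound, fix $s$ and $t$. Given $(u,v)$, let $r$ be the larger of the distances from $u$ and from $v$ to the set $\{s,t\}$. By symmetry, suppose that it is attained at $u$.

* If $|u-v|\le r/2$, then $\{u,v\}$ is at distance at least $r/2$ from $\{s,t\}$. Apply (10) to $Z_sZ_t$ and $Z_uZ_v$, with $p=p'=\nu/2$.
* If $|u-v|>r/2$, then $u$ is at distance at least $r/2$ from $\{s,t,v\}$. Since $EZ_u=0$,
$$Cov(Z_sZ_t,Z_uZ_v)=Cov\big((Z_sZ_t-EZ_sZ_t)Z_v,\ Z_u\big).$$
Apply (10) to the right side, with $p=\nu/3$ and $p'=\nu$.

In both cases Hölder's inequality gives $|Cov(Z_sZ_t,Z_uZ_v)|\le16C^4\beta(r/2)$. For a given $r$, one of $u,v$ is at distance exactly $r$ from $s$ or $t$, and the other is within $r$ of $s$ or $t$. There are at most $16n(2r+1)^{2n-1}$ such pairs. Summing over $r$ completes the proof of (2).

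For any square integrable variables $\eta_x$, the inequality $|a_xa_y|\le(a_x^2+a_y^2)/2$ gives Schur's bound

$$Var\Big(\sum_xa_x\eta_x\Big)\le\sum_xa_x^2\sum_y|Cov(\eta_x,\eta_y)|.$$

Applied to the products $Z_sZ_t$, it yields (1). Applied to the $Z_s$, it yields $EY^2\le K\sum_sc_s^2$ for $Y=\sum_sc_sZ_s$. Now $EY^4=Var(Y^2)+(EY^2)^2$, so (1) with $a_{st}=c_sc_t$ gives (3). □

PROOF OF THEOREMS 1, 2 AND 3. The two schemes are treated together.

*Step 1: inclusion probabilities.* Let $\pi=\max_sP^*\{s\in B\}$. In the circular scheme every site of $\mathbf E_Q$ has inclusion probability $b/Q$. Hence $\pi=b/Q$ and $E^*\bar T_l^*=\bar T_N$.

In the ordinary scheme, there are $q_i>(Q_i-b_i)/h_i$ possible intervals in direction $i$. A given integer lies in at most $(b_i+h_i)/h_i$ of them. So, by $C_2$,

$$\pi\le\prod_i\frac{b_i+h_i}{Q_i-b_i}=O(b/Q).$$

*Step 2: fluctuations.* Put $H=E^*W^2$. Then

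$$H=\sum_{s,t}a_{st}Z_sZ_t,\quad a_{st}=\frac{P^*\{s,t\in B\}}b;\qquad\quad E^*W=\sum_sc_sZ_s,\quad c_s=\frac{P^*\{s\in B\}}{\sqrt b}.$$

The $a_{st}$ lie in $[0,\pi/b]$ and sum to $b$. The $c_s$ lie in $[0,\pi/\sqrt b]$ and sum to $\sqrt b$. Therefore $\sum a_{st}^2\le\pi$ and $\sum c_s^2\le\pi$. The squared coefficients of $G$ sum to $b/Q$. By (1) and (3),

$$Var(H),\quad\|E^*W\|_4^2,\quad\|G\|_4^2\quad\text{are all }O(b/Q).$$

By (4) and (5),

$$\hat V_{JACK}=H-2G\,E^*W+G^2,\qquad\hat\sigma^2=H-(E^*W)^2 .$$

The Cauchy–Schwarz inequality shows that each estimate differs from $H$ by $O(b/Q)$ in $L^2$. Each therefore has mean $EH+O(b/Q)$ and variance $O(b/Q)$.

*Step 3: the mean.* Since $B$ is independent of the data, $EH=E^*V(B)$. In the ordinary scheme this equals $V_{b/N}$, by homogeneity.

Let $F=\prod_iF_i$, where each $F_i$ is a union of at most two finite intervals of integers. Then $|F_i\setminus(F_i+u_i)|\le2|u_i|$, so $|F\setminus(F+u)|/|F|\le2n|u|/\min_i|F_i|$. With $\sigma_N^2=\sum_uCov(Z_0,Z_u)$, the first bound in (2) gives

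$$|\sigma_N^2-V(F)|=\Big|\sum_uCov(Z_0,Z_u)\frac{|F\setminus(F+u)|}{|F|}\Big|\le\frac K{\min_i|F_i|}. \tag{11}$$

This applies to $\mathbf E_Q$ and to every block in either scheme. Hence $EH=V_{Q/N}+O(1/b_*)$. Together with Step 2 and $A_3$, this proves Theorem 1 and (6).

*Step 4: the distribution.* For each fixed value of $B$, the squared coefficients of $W$ sum to one. So (3) gives $E\,E^*|W|^3\le K$, and $E^*|W|^3$ is bounded in probability. Also $E^*|W-E^*W|^3\le8E^*|W|^3$. On the event $\hat\sigma>0$, the Berry–Esseen inequality applied to (5) gives

$$\sup_x|P^*\{S^*/\hat\sigma\le x\}-\Phi(x)|\le\frac{24\,E^*|W|^3}{\hat\sigma^3\sqrt k}. \tag{12}$$

By (6), $\hat\sigma\to\sigma_\infty>0$ in probability, and by $A_4$, $k\to\infty$. Thus the left side of (12) tends to zero in probability, and so does $\sup_x|P^*\{S^*\le x\}-\Phi(x/\sigma_\infty)|$.

By $A_3$, the distribution function of $\sqrt Q(\bar T_N-E\bar T_N)$ converges to $\Phi(x/\sigma_\infty)$. The convergence is uniform because the limit is continuous. Under $A_2$ the same holds for $\sqrt Q(\bar T_N-\mu)$. The triangle inequality now gives (7), (8) and (9). □

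PROOF OF THEOREM 4. For each $\lambda\ne0$, the scalar array $\lambda^\top T_s$ satisfies the assumptions of the univariate theorems. Taking $\lambda$ to be a coordinate vector, or a sum of two, gives the convergence of the matrices.

Step 4 also shows that $k^{-1/2}E^*\|W\|^3\to0$ in probability, where $\|\cdot\|$ is the Euclidean norm. Every subsequence therefore has a further subsequence along which this convergence and $\hat\Sigma\to\Sigma_\infty$ both hold almost surely. Fix an outcome at which they hold. By (12), the conditional law of $\lambda^\top S^*$ tends to $N(0,\lambda^\top\Sigma_\infty\lambda)$ for every $\lambda\neq0$. By the Cramér–Wold device, that of $S^*$ tends to $N(0,\Sigma_\infty)$.

The limiting distribution function is continuous, so the distribution functions converge uniformly. Since the initial subsequence was arbitrary, this uniform convergence holds in probability along the full sequence. Comparison with $A_3$, and with $A_2$ for (8), finishes the proof. □
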